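\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\slt}{slt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\newcommand{\HH}{\mathcal H}
\newcommand{\JJ}{\mathcal J}
\newcommand{\FF}{\mathcal F}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
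\newcommand{\bw}{\mathbf w}
\newcommand{\bs}{\mathbf s}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bc}{\mathbf c}
\newcommand{\bh}{\mathbf h}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{\textbf{An accelerated reflected forward-backward splitting framework beyond Lipschitz continuity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng, Fu, Dong and Li proved weak convergence, with an $O(1/\sqrt k)$ bound on an averaged residual, for a matrix framework of splitting methods for sums of maximally monotone, cocoercive and monotone Lipschitz continuous operators. We modify the framework and strengthen this theorem. Under the same assumptions, and with the same number of operator calls per iteration, the iterates converge strongly and the last-iterate residual is $o(1/k)$. With an added local loop, both conclusions hold when Lipschitz continuity is weakened to uniform continuity on bounded sets. A second algorithm reaches residual $\varepsilon$ in $O(1/\varepsilon)$ iterations. It evaluates an operator with H\"older exponent $\nu$ only $O(\varepsilon^{-2/(1+\nu)})$ times, without knowing $\nu$ and whatever the regularity of the other operators. A lower bound shows that this exponent is optimal for every $\nu\in(0,1]$.
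\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space. We study the problem of finding $x\in\HH$ with
\begin{equation}\label{ABC}
0\in\sum_{i=1}^nA_i(x)+\sum_{j=1}^mB_j(x)+\sum_{j=1}^lC_j(x).
\end{equation}
Here each $A_i:\HH\rightrightarrows\HH$ is maximally monotone, each $B_j:\HH\to\HH$ is cocoercive, and each $C_j:\HH\to\HH$ is monotone and continuous. The $C_j$ are usually required to be Lipschitz continuous, which excludes the following models.

\begin{example}[Regularized saddle-point problem]
Add the term $\frac1p\|u\|^p$, $1<p<2$, to a convex-concave problem in the variables $(u,v)$. Its optimality condition then contains the operator $(u,v)\mapsto(\|u\|^{p-2}u,0)$. This operator is monotone and H\"older continuous with exponent $p-1$, but not Lipschitz continuous.
\end{example}

\begin{example}[Variational inequality with polynomial data]
Let the $A_i$ be normal cones of closed convex subsets of a Euclidean space, and let the $C_j$ be monotone polynomial maps. Unless they are affine, the $C_j$ are Lipschitz continuous on bounded sets only.
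\end{example}

For $m=l=0$, splitting methods with minimal lifting were found by Ryu \cite{Ryu} and by Malitsky and Tam \cite{MT}. For $l=0$, \AA kerman et al.\ \cite{ACGN} characterized the averaged methods of this kind. Reflected terms, which allow $l\ne0$, were used on rings in \cite{ring} and with general matrices by Dao, Tam and Truong \cite{DTT1}.

Zheng, Fu, Dong and Li \cite{ZFDL} treated the three types of operators together. Their main result \cite[Theorem 4.1]{ZFDL} assumes a matrix inequality involving all the cocoercivity and Lipschitz constants. It gives weak convergence and an $O(1/\sqrt k)$ bound on the average of the residual vectors. The strongest later result on this framework that we know is \cite{DTT2}. It gives a last-iterate rate $o(1/\sqrt k)$ when the $C_j$ are linear, and strong convergence when all operators are linear. The exponent $1/2$ cannot be improved without changing the algorithm, since it is sharp for Douglas--Rachford splitting \cite{DY}.

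Faster methods are known in other settings. For a nonexpansive map, Halpern's iteration \cite{Halpern} has the optimal worst-case residual $O(1/k)$ \cite{Lieder,PR}. The rate $o(1/k)$ is obtained by fast Krasnosel'ski\u{\i}--Mann methods \cite{BN,BCF} and by a recent Halpern-type method \cite{ZZZ}. These results do not apply to the fixed-point operator of \cite{ZFDL}, which is only known to be quasi-nonexpansive. Without cocoercivity, accelerated methods exist for two operators \cite{LK,COZ,SHARP}, hence for product-space reformulations of \eqref{ABC}, and for a particular network scheme \cite{NNT}. All of them need Lipschitz continuity. Line searches that relax it are studied in \cite{ABGR,ADTT}. For one set-valued operator and a H\"older exponent $\nu>1/3$, Zhang \cite{Zhang} obtained a residual of order $k^{-(3\nu-1)/2}$, up to a logarithm.

This paper proves the following.
\begin{itemize}
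\item[(a)] For all matrices admitted in \cite{ZFDL}, a modified iteration with the same operator calls converges strongly and has last-iterate residual $o(1/k)$, with an explicit bound (Theorem \ref{main}). With a local loop, the theorem also covers operators $C_j$ that are only uniformly continuous on bounded sets. Their regularity does not restrict the stepsizes.
\item[(b)] A second outer iteration reaches residual $\varepsilon$ in $O(1/\varepsilon)$ steps, and the number of evaluations of each $C_j$ is governed by its own regularity (Theorem \ref{budget}). For two operators this raises the exponent $(3\nu-1)/2$ to $(1+\nu)/2$ and removes the restriction $\nu>1/3$.
\item[(c)] No deterministic method has a better exponent (Theorem \ref{lower}).
\end{itemize}
The new algorithms store more than $n-1$ vectors, so they do not have minimal lifting. We make no optimality claim about the dependence on $n,m,l$, and we report no numerical experiments.

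Section \ref{S2} collects the tools. Section \ref{S3} describes the algorithms, Section \ref{S4} analyses them, and Section \ref{S5} proves the lower bounds. The appendix works out the ring network.

\section{Preliminaries}\label{S2}

A real matrix acts on tuples of vectors of $\HH$ through its Kronecker product with $\Id$. We write $e$ for an all-ones vector, $\slt(K)$ for the strictly lower triangular part of $K$, and $M^\dagger$ for the pseudoinverse of $M$. The resolvent of $A$ is $J_A=(\Id+A)^{-1}$. An operator $B$ is $\sigma$-cocoercive if $\ip{Bx-By}{x-y}\ge\sigma\|Bx-By\|^2$ for all $x,y$. An operator $C$ is $(\nu,\beta)$-H\"older, where $\nu\in(0,1]$, if $\|Cx-Cy\|\le\beta\|x-y\|^\nu$ for all $x,y$.

\begin{fact}[{\cite[Chapters 20--25]{BC}}]\label{fact}
The sum of a maximally monotone operator and a continuous monotone operator defined on all of $\HH$ is maximally monotone. The resolvents of maximally monotone operators are exactly the $1$-cocoercive maps $\HH\to\HH$, and $F$ is such a map if and only if $\Id-F$ is. A maximally monotone, strongly monotone operator has exactly one zero.
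\end{fact}

\begin{lem}[{\cite[Lemma 2.5]{Xu}}]\label{xu}
Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\delta_k)a_k+\delta_k\chi_k+\epsilon_k$, where $\delta_k\in[0,1]$, $\sum\delta_k=\infty$, $\limsup\chi_k\le0$, $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$. Then $a_k\to0$.
\end{lem}

Error tolerances will be distributed by the function
\[
\theta(t)=(2-\ln t)^{-2},\qquad t\in(0,1].
\]
It is increasing and at most $1/4$. Moreover, $\theta(t)/t$ is nonincreasing and has integral $1/2$ over $(0,1]$. Hence, whenever $\Phi_0>\Phi_1>\dots>\Phi_N\ge0$,
\begin{equation}\label{theta1}
\sum_{k<N}\frac{\Phi_k-\Phi_{k+1}}{\Phi_k}\,\theta\Bigl(\frac{\Phi_k}{\Phi_0}\Bigr)\le\frac12 .
\end{equation}
Since $\theta$ vanishes only logarithmically at $0$, for each $\nu\in(0,1]$ there is $c_\nu>0$ with
\begin{equation}\label{theta2}
(t\theta(t))^{1-\nu}\ge c_\nu t,\qquad t\in(0,1].
\end{equation}

The following update will be used both in an outer iteration and in a local loop. A \emph{state} is a triple $(z,s,\Phi)$, with $z,s$ in a Hilbert space and $\Phi>0$. Given a pair $(\zeta,u)$ and $\eta\in(0,\Phi)$, put $a=\eta/\Phi$ and define the next state by
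\begin{equation}\label{update}
z^+=(1-a)\bigl(z-\eta(u-s)\bigr)+a\zeta,\qquad s^+=s+a(u-s),\qquad \Phi^+=\Phi-\eta .
\end{equation}
This is a variable-step form of the dual anchoring of Yoon, Kim, Suh and Ryu \cite{YKSR}. The next lemma uses their Lyapunov function and keeps track of the errors.

\begin{lem}\label{dual}
Let $\mathcal G$ be the graph of a monotone operator. Starting from $(z^0,s^0,\Phi_0)$ with $s^0=0$, apply \eqref{update} with $(\zeta^k,u^k)\in\mathcal G$ and $\eta_k\in(0,\Phi_k)$ for $0\le k<N$. Put
\[
E_k(\zeta,u,t)=\|u-s^k\|^2-\tfrac2t\ip{u-s^k}{z^k-\zeta}.
\]
Then every $(\zeta,u)\in\mathcal G$ satisfies
\begin{equation}\label{dualineq}
\|u\|^2-\frac2{\Phi_0}\ip u{z^0-\zeta}\le E_N(\zeta,u,\Phi_N)+\sum_{k<N}\frac{\eta_k^2}{\Phi_k^2}E_k(\zeta^k,u^k,\eta_k).
\end{equation}
\end{lem}

\begin{proof}
Fix $k$ and write $a=\eta_k/\Phi_k$, $g=s^k-u$ and $w=u^k-s^k$. Then $\Phi_{k+1}=(1-a)\Phi_k$ and
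\[
s^{k+1}-u=g+aw=(u^k-u)-(1-a)w,\qquad
\frac{z^{k+1}-\zeta}{\Phi_{k+1}}=\frac{z^k-\zeta}{\Phi_k}-aw+\frac{a(\zeta^k-\zeta)}{\Phi_{k+1}}.
\]
Since $\|g+aw\|^2-2a\ip{g+aw}w=\|g\|^2-a^2\|w\|^2$, we obtain
\begin{align*}
E_{k+1}(\zeta,u,\Phi_{k+1})
={}&\|g\|^2+\frac2{\Phi_k}\ip g{z^k-\zeta}-a^2\|w\|^2+\frac{2a}{\Phi_k}\ip w{z^k-\zeta^k}\\
&+\frac{2a}{\Phi_{k+1}}\ip{u^k-u}{\zeta^k-\zeta}\\
\ge{}&E_k(\zeta,u,\Phi_k)-a^2E_k(\zeta^k,u^k,\eta_k).
\end{align*}
Now sum over $k$. The left side of \eqref{dualineq} equals $E_0(\zeta,u,\Phi_0)$.
\end{proof}

\section{Accelerated reflected forward-backward splitting}\label{S3}

From now on $n\ge2$, problem \eqref{ABC} has a solution, and $B_j$ is $\sigma_j$-cocoercive. Let $L_1,\dots,L_l$ be positive numbers, $\Sigma=\diag(\sigma_1,\dots,\sigma_m)$ and $L=\diag(L_1,\dots,L_l)$.

\subsection{Algorithms}

\begin{asm}\label{A1}
The matrices $M\in\RR^{n\times(n-1)}$, $H,G^\top\in\RR^{n\times m}$, $P,Q,R^\top\in\RR^{n\times l}$ and $K=K^\top\in\RR^{n\times n}$ are such that:
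\begin{itemize}
\item[(a)] $\ker M^\top=\RR e$;
\item[(b)] $H^\top e=Ge=e$, $P^\top e=Q^\top e=Re=e$, and $H_{ij}G_{jh}=0$, $(P-Q)_{ij}R_{jh}=0$, $Q_{ij}P_{hj}=0$ for all $j$ whenever $h\ge i$;
\item[(c)] $e^\top Ke=0$ and $K\succeq MM^\top+W_B+W_C$, where
\begin{align*}
W_B&=\tfrac12(H-G^\top)\Sigma^{-1}(H^\top-G),\\
W_C&=(P-Q)L(P-Q)^\top+(P-R^\top)L(P^\top-R).
\end{align*}
\end{itemize}
\end{asm}

\begin{asm}\label{A2}
The $C_j$ are monotone, and a set $\JJ\subseteq\{1,\dots,l\}$ is given such that:
\begin{itemize}
\item[(a)] if $j\notin\JJ$, then $C_j$ is $L_j$-Lipschitz continuous;
\item[(b)] if $j\in\JJ$, then $C_j$ is uniformly continuous on bounded sets and the $j$th column of $P$ is the $i(j)$th coordinate vector. The indices $i(j)$, called \emph{hosts}, are distinct.
\end{itemize}
\end{asm}

The hypotheses of \cite[Theorem 4.1]{ZFDL} imply both assumptions with $\JJ=\emptyset$. In particular, the staircase conditions imposed there make the products in Assumption \ref{A1}(b) vanish.

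\begin{rem}\label{hosts}
For $j\in\JJ$, the number $L_j$ is a free parameter unrelated to $C_j$. Hosts can always be provided by adding zero operators to the list of the $A_i$, in positions other than the first and the last. One may then take the first coordinate vector for each row of $G$ and $R$, the last one for each column of $H$ and $Q$, a host for each column of $P$, and $K=MM^\top+W_B+W_C$. A cocoercive operator with a poor or unknown constant can be listed among the $C_j$, $j\in\JJ$.
\end{rem}

No row of $M$ vanishes, so $K_{ii}>0$. Set
\[
d_i=2/K_{ii},\qquad K_1=K-W_B,\qquad S=\diag(1/d_1,\dots,1/d_n)+\slt(K),
\]
and let $\mathbf A,\mathbf B,\mathbf C$ act componentwise. The basic step is the sweep of \cite{ZFDL}, with a shift $\bs$ and a tolerance $r$ added.

\begin{alg}[Shifted sweep]\label{sweep}
\textbf{Input:} $\bz,\bs\in\HH^{n-1}$ and $r\ge0$, with $r>0$ if $\JJ\ne\emptyset$.

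Put $\bv=(M^\dagger)^\top\bs$ and write $\boldsymbol\xi=R\bx+(P^\top-R)\bv$. For $i=1,\dots,n$ compute
\begin{equation}\label{xi}
x_i=J_{d_iA_i}\Bigl(d_i\bigl[M\bz+\tfrac12K_1\bv-\slt(K)\bx-H\mathbf B(G\bx)-(P-Q)\by-Q\mathbf C(P^\top\bx)\bigr]_i\Bigr).
\end{equation}
For $j\notin\JJ$, take $y_j=C_j(\xi_j)$. For $j\in\JJ$, on reaching $i=i(j)$ write \eqref{xi} as $x_i=J_{d_iA_i}(b-d_iy_j)$ and obtain $(x_i,y_j)$ from Algorithm \ref{local}.

\textbf{Output:} $\bx$, $\bu=M^\top\bx$ and
\[
\bze=\bz-M^\dagger\bigl(\tfrac12K_1(\bx-\bv)+(P-Q)\bc\bigr),\qquad\text{where }\bc=\by-\mathbf C(P^\top\bx).
\]
\end{alg}

The sweep can be carried out in the stated order. By Assumption \ref{A1}(b), every forward value in row $i$, apart from the $y_j$ with $j\in\JJ$, depends only on $x_1,\dots,x_{i-1}$. If $j\in\JJ$, then $Q_{hj}=0$ for $h\le i(j)$. So $y_j$ first occurs in row $i(j)$, with $(P-Q)_{i(j)j}=1$, and $b$ and $\xi_j$ are known at that point.

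\begin{alg}[Local loop for $j\in\JJ$]\label{local}
Put $i=i(j)$, $\Gamma(x)=C_j(x)+(x-b)/d_i$, $\varrho=L_jr^2/(2l)$ and $\Phi_0=2/L_j$. Start from the state $(z,s,\Phi)=(\xi_j,0,\Phi_0)$ with $\eta=\Phi_0$. For the current state and $t>0$, write
\begin{gather*}
\zeta(t)=J_{tA_i}\bigl(z-t(\Gamma(z)-s)\bigr),\qquad u(t)=s+\frac{z-\zeta(t)}t+\Gamma(\zeta(t))-\Gamma(z),\\
\Delta(t)=\|\Gamma(\zeta(t))-\Gamma(z)\|^2-\|z-\zeta(t)\|^2/t^2 .
\end{gather*}
Repeat the following \emph{pass}.
\begin{enumerate}
\item If $\Delta(\Phi)\le\varrho/2$, return $x_i=\zeta(\Phi)$ and $y_j=C_j(x_i)-u(\Phi)$.
\item Otherwise, if $\eta\Delta(\eta)\le\varrho\,\Phi\,\theta(\Phi/\Phi_0)$, apply \eqref{update} with $(\zeta(\eta),u(\eta))$ and $\eta$.
\item Otherwise, halve $\eta$.
\end{enumerate}
\end{alg}

Since $\theta\le1/4$, no update takes place when $\eta=\Phi$. Thus $\Phi$ always remains a positive integer multiple of $\eta$. A pass costs at most three evaluations of $C_j$ and two resolvents of its host.

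We combine the sweep with two outer iterations. The first one runs indefinitely.

\begin{alg}\label{any}
\textbf{Pick:} $\bz^0\in\HH^{n-1}$, $\lambda\in(0,\frac14]$ and $\tau\ge0$, with $\tau>0$ if $\JJ\neq\emptyset$. Put $\bp^0=\bz^0$, $\bs^0=0$, $\varphi_0=1$ and
\[
\alpha_k=\frac\lambda{\sqrt{\ln(k+3)}},\qquad\delta_k=\frac\lambda{(k+1)\ln(k+3)},\qquad r_k=\frac\tau{(k+1)^2}.
\]
\textbf{For} $k=0,1,\dots$, let $(\bx^k,\bu^k,\bze^k)$ be the output of the sweep at $(\bz^k,\bs^k,r_k)$, and set
\begin{align*}
\psi_k&=(1-\delta_k)(\varphi_k-\alpha_k),\qquad\varphi_{k+1}=\psi_k+1,\\
\bp^{k+1}&=(1-\delta_k)\bigl(\bp^k-\tfrac{\alpha_k}2\bu^k\bigr)+\delta_k\bz^0,\\
\bz^{k+1}&=\frac{\bp^{k+1}+\psi_k(\bze^k-\bu^k)}{\varphi_{k+1}},\qquad\bs^{k+1}=\frac{\psi_k\bu^k}{\varphi_{k+1}}.
\end{align*}
\end{alg}

The second one has a prescribed number of sweeps and tolerates much larger errors.

\begin{alg}\label{fixed}
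\textbf{Pick:} $\bz^0\in\HH^{n-1}$, $N\ge1$ and $\varepsilon\ge0$, with $\varepsilon>0$ if $\JJ\ne\emptyset$. Put $\bs^0=0$, $\Phi_k=N-k$ and $r_k=\varepsilon\sqrt{2\Phi_k\theta(\Phi_k/N)}$.

\textbf{For} $k=0,\dots,N-1$, let $(\bx^k,\bu^k,\bze^k)$ be the output of the sweep at $(\bz^k,\bs^k,r_k)$. If $k<N-1$, apply \eqref{update} to $(\bz^k,\bs^k,\Phi_k)$ with $(\bze^k,\bu^k)$ and $\eta=1$.
\end{alg}

The resolvent in \eqref{xi} also yields an element $a_i\in A_i(x_i)$. We measure the quality of a sweep by
\[
\res=\max_{i,h}\|x_i-x_h\|+\Bigl\|\sum_ia_i+\sum_jB_j((G\bx)_j)+\sum_jC_j((P^\top\bx)_j)\Bigr\|,
\]
and write $\res_k$ for its value at the $k$th sweep. If $\res=0$, then $x_1$ solves \eqref{ABC}.

\subsection{Relationship with some existing methods}

\begin{itemize}
\item[(i)] Let $\JJ=\emptyset$ and $\bs=0$. Then \eqref{xi} is the sweep of \cite[Algorithm 3.1]{ZFDL}. The fixed-point operator studied there is $T\bz=\bz-\gamma\bu$, with $\gamma\in(0,1)$, and the iteration is $\bz^{k+1}=\bz^k-\gamma_k\bu^k$.
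\item[(ii)] In Algorithm \ref{any}, the previous residual is used to predict the point of the forward evaluation. This idea comes from the fast extragradient method \cite{LK,COZ}; see \cite{JY} for a recent anchored extra-proximal framework. The drift of the anchor $\bp^k$ along $-\bu^k$ is the mechanism behind \cite{BN,BCF}, and its return towards $\bz^0$ is Halpern's.
\item[(iii)] The local loop combines Tseng's step \cite{Tseng}, dual anchoring \cite{YKSR}, and a backtracking test with slack in the manner of Nesterov's universal methods \cite{Nesterov}. Its output obeys a relative error condition in the spirit of \cite{SS}. Dual anchoring has been used with stochastic errors in \cite{Lee}. Counting the calls to each operator separately is the aim of Lan's sliding methods \cite{Lan}.
\end{itemize}

\section{Convergence analysis}\label{S4}

Assumptions \ref{A1} and \ref{A2} hold throughout this section. The letter $\kappa$ denotes positive constants that depend only on the matrices, including $\Sigma$ and $L$. Constants $\kappa_\nu$ may also depend on $\nu$.

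We record three consequences of Assumption \ref{A1}. First, $Ke=K_1e=0$ and $S+S^\top=K$. Second, the first rows of $H$, $P$ and $Q$ vanish, as one sees by summing the products in (b) over $h$. Third, $M^\dagger M=I$ and $MM^\dagger$ is the orthogonal projector onto $e^\perp$. So any fixed matrix $X$ with $Xe=0$ equals $X(M^\dagger)^\top M^\top$, and
\begin{equation}\label{zero}
\|X\bx\|\le\|X(M^\dagger)^\top\|\,\|M^\top\bx\|.
\end{equation}

Define
\begin{gather*}
\FF(\bx)=\mathbf A(\bx)+(S-\tfrac12K_1)\bx+H\mathbf B(G\bx)+P\mathbf C(P^\top\bx),\\
Z=\{\bz\in\HH^{n-1}:M\bz\in\FF(x,\dots,x)\text{ for some }x\in\HH\}.
\end{gather*}
The first lemma connects $Z$ with the solutions of \eqref{ABC}.

\begin{lem}\label{zeros}
\begin{itemize}
\item[\rm(a)] $\FF$ is maximally monotone.
\item[\rm(b)] If $M\bz\in\FF(x,\dots,x)$, then $x$ solves \eqref{ABC} and $x=J_{d_1A_1}(d_1(M\bz)_1)$.
\item[\rm(c)] $Z$ is nonempty, closed and convex.
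\item[\rm(d)] If $M\bze^k\in\FF(\bx^k)$, $\{\bx^k\}$ is bounded, $M^\top\bx^k\to0$ and $\bze^k\rightharpoonup\bz$, then $\bz\in Z$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\bh=\bx-\bx'$ and $\mathbf b=\mathbf B(G\bx)-\mathbf B(G\bx')$. Cocoercivity and Young's inequality give
\[
\ip\bh{H\mathbf b}\ge\ip{(H^\top-G)\bh}{\mathbf b}+\ip{\mathbf b}{\Sigma\mathbf b}\ge-\tfrac12\ip\bh{W_B\bh}.
\]
The symmetric part of $S-\frac12K_1$ is $\frac12W_B$, and $P\mathbf CP^\top$ is monotone. So $\FF$ is the sum of $\mathbf A$ and a continuous monotone operator, and Fact \ref{fact} applies.

(b) Summing the components of the inclusion gives \eqref{ABC}, because $e^\top M=0$ and $e^\top Se=0$. The first component reads $(M\bz)_1\in A_1(x)+x/d_1$.

(c) If $x$ solves \eqref{ABC}, some element of $\FF(x,\dots,x)$ has zero component sum, so it lies in the range of $M$. Hence $Z\ne\emptyset$. If $M^\top\bx=0$, then $\ip\bx{M\bz}=0$. By maximality, $M\bz\in\FF(\bx)$ is then equivalent to
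\begin{equation}\label{linear}
\ip\bx{\bw'}+\ip{\bx'}{M\bz}\le\ip{\bx'}{\bw'}\qquad\text{for all }(\bx',\bw')\in\gra\FF .
\end{equation}
These conditions define a closed convex set of pairs $(\bx,\bz)$. So $Z$ is convex. It is closed because $\bx$ depends continuously on $\bz$, by (b).

(d) Pass to a subsequence with $\bx^k\rightharpoonup\bx$, so that $M^\top\bx=0$. We have $\ip{\bx^k}{M\bze^k}=\ip{M^\top\bx^k}{\bze^k}\to0$. Hence the inequality $\ip{\bx^k-\bx'}{M\bze^k-\bw'}\ge0$ yields \eqref{linear} in the limit.
\end{proof}

We turn to the local loop.

\begin{lem}\label{loop}
Fix $j\in\JJ$ and let $i=i(j)$.
\begin{itemize}
\item[\rm(a)] Algorithm \ref{local} evaluates $C_j$ only in a ball, which depends on $b,\xi_j,r$ only through upper bounds for $\|b\|,\|\xi_j\|,r$.
\item[\rm(b)] It stops after finitely many passes, with $x_i=J_{d_iA_i}(b-d_iy_j)$ and
\begin{equation}\label{test}
\|y_j-C_j(x_i)\|^2\le L_j^2\|x_i-\xi_j\|^2+L_jr^2/l .
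\end{equation}
\item[\rm(c)] If $C_j$ is $(\nu,\beta)$-H\"older on that ball, there are at most $\kappa_\nu\bigl(1+(\beta r^{\nu-1})^{2/(1+\nu)}\bigr)$ passes.
\end{itemize}
\end{lem}

\begin{proof}
The operator $A_i+\Gamma$ is maximally monotone and $1/d_i$-strongly monotone. Its zero is $x_*=J_{d_i(A_i+C_j)}(b)$. Let $\mathcal G$ be its graph. The definitions give $(\zeta(t),u(t))\in\mathcal G$ and
\[
\|u(t)-s\|^2-\tfrac2t\ip{u(t)-s}{z-\zeta(t)}=\Delta(t).
\]
By the test in step 2 and \eqref{theta1}, the sum in \eqref{dualineq} is at most $\varrho/2$. So every state $(z,s,\Phi)$ of the loop and every $(\zeta,u)\in\mathcal G$ satisfy
\begin{equation}\label{state}
\|u\|^2-L_j\ip u{\xi_j-\zeta}\le\|u-s\|^2-\tfrac2\Phi\ip{u-s}{z-\zeta}+\tfrac\varrho2 .
\end{equation}

(a) By maximality there is $(\zeta,u)\in\mathcal G$ with $\zeta+\Phi u=z+\Phi s$. Since $\ip u{\zeta-x_*}\ge\|\zeta-x_*\|^2/d_i$, we obtain from \eqref{state}
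\[
\|u\|^2+\|u-s\|^2\le L_j\|u\|\,\|\xi_j-x_*\|+\varrho/2,\qquad\|\zeta-x_*\|\le d_i\|u\| .
\]
This bounds $u$, $s$, $\zeta$ and $z=\zeta+\Phi(u-s)$. The operator $\Gamma$ is uniformly continuous on balls, hence bounded on them. Since $x_*=J_{tA_i}(x_*-t\Gamma(x_*))$, we also have, for $t\le\Phi_0$,
\[
\|\zeta(t)-x_*\|\le\|z-x_*\|+\Phi_0\|\Gamma(z)-\Gamma(x_*)-s\| .
\]

(b) Let $\Omega$ be the modulus of continuity of $\Gamma$ on the ball from (a). It is bounded and $\Omega(0+)=0$. Hence, uniformly over the passes,
\[
\Delta(t)\le\sup_{h\ge0}\bigl(\Omega(h)^2-h^2/t^2\bigr)\to0\qquad\text{as }t\downarrow0 .
\]
Suppose the loop never stops. Then step 1 always fails, so $\Phi$ stays bounded away from zero. So does the threshold in step 2, and $\eta$ is halved only finitely often. Each later pass then decreases $\Phi$ by the same amount, which is impossible.

At the last pass, apply \eqref{state} to $(\zeta,u)=(x_i,u(\Phi))$:
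\[
\|u\|^2\le L_j\ip u{\xi_j-x_i}+\varrho\le\tfrac12\|u\|^2+\tfrac12L_j^2\|x_i-\xi_j\|^2+\varrho .
\]
This is \eqref{test}, since $u=C_j(x_i)-y_j$. The inclusion $u\in(A_i+\Gamma)(x_i)$ reads $(b-x_i)/d_i-y_j\in A_i(x_i)$, which is the asserted resolvent equation.

(c) Consider a pass that halves $\eta$, and put $t=\Phi/\Phi_0$ and $g=\|\Gamma(\zeta(\eta))-\Gamma(z)\|$. Then
\[
g^2\ge\Delta(\eta)>\varrho\Phi_0t\theta(t)/\eta>0,
\]
and $\Delta(\eta)>0$ gives $\|z-\zeta(\eta)\|<\eta g$. Thus $g\le\eta g/d_i+\beta(\eta g)^\nu$. If $\eta\le d_i/2$, it follows that $g^{1-\nu}\le2\beta\eta^\nu$, and \eqref{theta2} gives $4\beta^2\eta^{1+\nu}\ge(\varrho\Phi_0)^{1-\nu}c_\nu t$. Whether or not $\eta\le d_i/2$, therefore,
\begin{equation}\label{reject}
\frac\eta{\Phi_0}\ge\frac{t^{1/(1+\nu)}}Y,\qquad\text{where }
Y=1+\frac{2\Phi_0}{d_i}+\Bigl(\frac{4\beta^2\Phi_0^{2\nu}}{c_\nu\varrho^{1-\nu}}\Bigr)^{1/(1+\nu)} .
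\end{equation}
As $t\ge\eta/\Phi_0$, this implies $\eta/\Phi_0\ge Y^{-(1+\nu)/\nu}$. So there are at most $1+\frac{1+\nu}\nu\log_2Y$ halvings.

Every update comes after some halving, and $t$ never increases. By \eqref{reject} for the latest halving, an update from level $t$ has $2\eta/\Phi_0\ge t^{1/(1+\nu)}/Y$. Hence
\[
1\le2Y\int_{t-\eta/\Phi_0}^th^{-1/(1+\nu)}\,dh .
\]
These intervals do not overlap, so there are at most $2Y(1+\nu)/\nu$ updates. Substituting the values of $\varrho$ and $\Phi_0$ proves (c).
\end{proof}

The next lemma is the key to both theorems. It says that a sweep is an approximate proximal step for one fixed monotone operator, translated by $\bs$.

\begin{lem}\label{key}
The output of every sweep satisfies $M\bze\in\FF(\bx)$ and
\begin{gather}
\|\bu-\bs\|^2-2\ip{\bu-\bs}{\bz-\bze}\le r^2,\label{sep}\\
\|\bz-\bze\|\le\kappa(\|\bu-\bs\|+r),\qquad\res\le\kappa\|\bu\| .\label{near}
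\end{gather}
For the outputs of any two sweeps and any $\bar\bz\in Z$,
\begin{equation}\label{mono}
\ip{\bu-\bu'}{\bze-\bze'}\ge0,\qquad\ip\bu{\bze-\bar\bz}\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Equation \eqref{xi} says that
\begin{equation}\label{a}
\mathbf a=M\bz+\tfrac12K_1\bv-S\bx-H\mathbf B(G\bx)-P\mathbf C(P^\top\bx)-(P-Q)\bc\in\mathbf A(\bx).
\end{equation}
The columns of $K_1$ and $P-Q$ lie in $e^\perp$, so $M(\bz-\bze)=\frac12K_1\bw+(P-Q)\bc$, where $\bw=\bx-\bv$. With \eqref{a} this gives $M\bze\in\FF(\bx)$. Monotonicity of $\FF$ then gives \eqref{mono}.

We have $M^\top\bw=\bu-\bs$ and $P^\top\bx-\boldsymbol\xi=(P^\top-R)\bw$. By Lipschitz continuity for $j\notin\JJ$, and by \eqref{test} for $j\in\JJ$,
\begin{equation}\label{cj}
\|c_j\|^2\le L_j^2\|((P^\top-R)\bw)_j\|^2+L_jr^2/l .
\end{equation}
Young's inequality and Assumption \ref{A1}(c) now yield
\begin{align*}
2\ip{\bu-\bs}{\bz-\bze}&=\ip\bw{K_1\bw}+2\ip{(P-Q)^\top\bw}\bc\\
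&\ge\ip\bw{K_1\bw}-\sum_j\bigl(L_j\|((P-Q)^\top\bw)_j\|^2+L_j^{-1}\|c_j\|^2\bigr)\\
&\ge\ip\bw{(K_1-W_C)\bw}-r^2\ge\|\bu-\bs\|^2-r^2 .
\end{align*}
This is \eqref{sep}. The first bound in \eqref{near} follows from \eqref{cj} and from \eqref{zero} for $K_1$ and $P^\top-R$. Summing the components of \eqref{a} shows that the second term of $\res$ is $\|e^\top S\bx\|$. Since $e^\top Se=0$, both terms of $\res$ are bounded by \eqref{zero}.
\end{proof}

If $\JJ=\emptyset$, then $Z$ is the set $\Fix T$ of \cite{ZFDL}. Indeed, take $\bs=0$ and $r=0$. If $\bu=0$, then $\bze=\bz$ by \eqref{near}, so $\bz\in Z$. If $\bz\in Z$, then \eqref{sep} and \eqref{mono} force $\bu=0$.

For the rest of this section, $\bar\bz$ is the projection of $\bz^0$ onto $Z$ and $\rho=\|\bz^0-\bar\bz\|$. Our first main result strengthens each part of \cite[Theorem 4.1]{ZFDL}.

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, Algorithm \ref{any} has the following properties.
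\begin{itemize}
\item[\rm(i)] For every $k\ge0$,
\begin{equation}\label{rate}
\|M^\top\bx^k\|\le\frac{2\sqrt{\rho^2+\tau^2}}{\varphi_k},\qquad\text{where }\varphi_k\ge1+(1-2\lambda)k\text{ and }\frac{\varphi_k}k\to1 .
\end{equation}
Moreover, $\|M^\top\bx^k\|$ and $\res_k$ are $o(1/k)$, and so is $\|\sum_it_ix_i^k\|$ whenever $\sum_it_i=0$. If $\JJ=\emptyset$, then also $\|(\Id-T)\bz^k\|=o(1/k)$.
\item[\rm(ii)] $\{\bz^k\}$ converges strongly to $\bar\bz$.
\item[\rm(iii)] $\{\bx^k\}$ converges strongly to $(\bar x,\dots,\bar x)$, where $\bar x=J_{d_1A_1}(d_1(M\bar\bz)_1)$ solves \eqref{ABC}.
\item[\rm(iv)] Each iteration calls every $B_j$ once, every $C_j$ with $j\notin\JJ$ twice, and every resolvent other than those of the hosts once. If $j\in\JJ$ and $C_j$ is Lipschitz continuous on bounded sets, the number of passes of its local loop is bounded uniformly in $k$.
\end{itemize}
\end{theorem}

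\begin{proof}
By induction $1\le\varphi_k\le k+1$. Hence $\delta_k\varphi_k\le\alpha_k\le\lambda$ and $\varphi_{k+1}\ge\varphi_k+1-2\alpha_k$. This proves the claims on $\varphi_k$ in \eqref{rate}, and shows that $\varphi_k\ge(k+1)/2$.

\emph{Step 1: the anchoring inequality.} Put
\[
V_k(t,\bp)=\tfrac{t^2}2\|\bu^k\|^2+t\ip{\bu^k}{\bze^k-\bp},\qquad\epsilon_k=\frac{\tau^2}{2(k+1)^2}.
\]
Then $\frac12\varphi_k^2r_k^2\le\epsilon_k$ and $\sum\epsilon_k\le\tau^2$. We claim that
\begin{equation}\label{V}
V_0(1,\bp^0)\le\epsilon_0,\qquad V_{k+1}(\varphi_{k+1},\bp^{k+1})\le V_k(\psi_k,\bp^{k+1})+\epsilon_{k+1}.
\end{equation}
The first inequality is \eqref{sep}. For the second, write $\psi=\psi_k$, $\varphi=\psi+1$, $\bh=\bze^k-\bp^{k+1}$ and $\bh^+=\bze^{k+1}-\bp^{k+1}$. The updates give
\[
\bw:=\varphi\bu^{k+1}-\psi\bu^k=\varphi(\bu^{k+1}-\bs^{k+1}),\qquad
\varphi\bh^+-\psi\bh=-\psi\bu^k-\varphi(\bz^{k+1}-\bze^{k+1}).
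\]
By \eqref{sep},
\[
\ip{\varphi\bh^+-\psi\bh}\bw\le-\ip{\psi\bu^k}\bw-\tfrac12\|\bw\|^2+\epsilon_{k+1}
=\tfrac{\psi^2}2\|\bu^k\|^2-\tfrac{\varphi^2}2\|\bu^{k+1}\|^2+\epsilon_{k+1}.
\]
On the other hand, expanding and using $\varphi=\psi+1$,
\[
\ip{\varphi\bh^+-\psi\bh}\bw=\varphi\psi\ip{\bh^+-\bh}{\bu^{k+1}-\bu^k}+\varphi\ip{\bh^+}{\bu^{k+1}}-\psi\ip\bh{\bu^k}.
\]
The first term on the right is nonnegative by \eqref{mono}. This proves \eqref{V}.

\emph{Step 2: the energy.} Let $g_k=\ip{\bu^k}{\bze^k-\bar\bz}\ge0$. Completing the square gives
\begin{equation}\label{square}
V_k(t,\bp)+\|\bp-\bar\bz\|^2=tg_k+\tfrac{t^2}4\|\bu^k\|^2+\|\bp-\tfrac t2\bu^k-\bar\bz\|^2 .
\end{equation}
Let $\EE_k$ be this quantity at $(t,\bp)=(\varphi_k,\bp^k)$, and put $\bq^k=\bp^k-\frac{\varphi_k}2\bu^k$. Then
\[
\bp^{k+1}-\tfrac{\psi_k}2\bu^k=(1-\delta_k)\bq^k+\delta_k\bz^0 .
\]
Also $\psi_k\le(1-\delta_k)\varphi_k$ and $\psi_k^2\le(1-\delta_k)\varphi_k(\varphi_k-\alpha_k)$. So \eqref{V} and \eqref{square} give
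\begin{equation}\label{energy}
\begin{aligned}
\EE_{k+1}\le{}&(1-\delta_k)\Bigl(\EE_k-\|\bq^k-\bar\bz\|^2-\frac{\alpha_k\varphi_k}4\|\bu^k\|^2\Bigr)\\
&+\|(1-\delta_k)(\bq^k-\bar\bz)+\delta_k(\bz^0-\bar\bz)\|^2+\epsilon_{k+1}.
\end{aligned}
\end{equation}
By convexity, $\EE_{k+1}\le(1-\delta_k)\EE_k+\delta_k\rho^2+\epsilon_{k+1}$. Since $\EE_0\le\rho^2+\epsilon_0$, we get $\EE_k\le\rho^2+\tau^2$ for all $k$. By \eqref{square}, this proves \eqref{rate}. It also shows that $\bq^k$, $\bp^k$ and $U_k:=(k+1)\|\bu^k\|$ are bounded.

\emph{Step 3: weak cluster points.} We have
\[
\bz^{k+1}-\bp^{k+1}=\frac{\psi_k}{\varphi_{k+1}}(\bze^k-\bu^k-\bp^{k+1}),\qquad\frac{\psi_k}{\varphi_{k+1}}\le\frac{k+1}{k+2}.
\]
Using \eqref{near}, $\|\bs^k\|\le\|\bu^{k-1}\|$ and $(k+1)\delta_k\to0$, we find for $k\ge1$
\begin{align*}
(k+2)\|\bz^{k+1}-\bp^{k+1}\|&\le(k+1)\bigl(\|\bz^k-\bp^k\|+\|\bp^k-\bp^{k+1}\|+\|\bze^k-\bz^k\|+\|\bu^k\|\bigr)\\
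&\le(k+1)\|\bz^k-\bp^k\|+\kappa(U_k+U_{k-1})+o(1).
\end{align*}
Put $\omega_k=\frac1k\sum_{h<k}U_h^2$ and $t_k=(U_k^2+\omega_k)^{1/2}$. Summation and the Cauchy--Schwarz inequality give $\|\bz^k-\bp^k\|\le\kappa\sqrt{\omega_k}+o(1)$. Therefore
\begin{equation}\label{zq}
\|\bz^k-\bq^k\|\le\kappa t_k+o(1).
\end{equation}
In particular $\{\bz^k\}$ is bounded. The first row of \eqref{xi} is
\begin{equation}\label{first}
x_1^k=J_{d_1A_1}\bigl(d_1[M\bz^k+\tfrac12K_1(M^\dagger)^\top\bs^k]_1\bigr),
\end{equation}
and $x_i^k-x_1^k\to0$ by \eqref{near}. So $\{\bx^k\}$ is bounded too. Since $\bz^k-\bze^k\to0$, Lemma \ref{zeros}(d) shows that all weak cluster points of $\{\bz^k\}$ lie in $Z$. By the projection property of $\bar\bz$,
\begin{equation}\label{limsup}
\limsup_{k\to\infty}\ip{\bz^0-\bar\bz}{\bz^k-\bar\bz}\le0 .
\end{equation}

\emph{Step 4: the energy tends to zero.} Let $\widehat\EE_k=\EE_k+\alpha_k\omega_k/32$. We have
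\[
(1-\delta_k)\frac{\alpha_k\varphi_k}4\|\bu^k\|^2\ge\frac{\alpha_kU_k^2}{16(k+1)},\qquad
\alpha_{k+1}\omega_{k+1}\le\alpha_k\omega_k+\frac{\alpha_k(U_k^2-\omega_k)}{k+1},
\]
and $\alpha_k/(k+1)=\delta_k\sqrt{\ln(k+3)}$. Expanding the last square in \eqref{energy} thus gives
\[
\widehat\EE_{k+1}\le(1-\delta_k)\widehat\EE_k+\delta_k\chi_k+\epsilon_{k+1},
\]
where
\[
\chi_k=2(1-\delta_k)\ip{\bz^0-\bar\bz}{\bq^k-\bar\bz}+\delta_k\rho^2+\frac{\alpha_k\omega_k}{32}-\frac{\sqrt{\ln(k+3)}}{32}\,t_k^2 .
\]
By \eqref{zq} and \eqref{limsup},
\[
\chi_k\le o(1)+\kappa\rho t_k-\frac{\sqrt{\ln(k+3)}}{32}\,t_k^2\le o(1)+\frac{8\kappa^2\rho^2}{\sqrt{\ln(k+3)}} .
\]
Since $\sum\delta_k=\infty$, Lemma \ref{xu} yields $\EE_k\to0$.

\emph{Step 5: conclusions.} By \eqref{square}, $U_k\to0$ and $\bq^k\to\bar\bz$. Then $t_k\to0$, and \eqref{zq} proves (ii). Part (iii) follows from \eqref{first} and Lemma \ref{zeros}(b). The $o(1/k)$ statements follow from $U_k\to0$, \eqref{near} and \eqref{zero}. If $\JJ=\emptyset$, the sweep is a finite composition of Lipschitz maps of $(\bz,\bs)$. Replacing $\bs^k$ by $0$ therefore changes $\bu^k$ by at most $\kappa\|\bs^k\|=o(1/k)$, which gives the claim on $\Id-T$.

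The first statement of (iv) is read off from \eqref{xi}. For the second, $\bz^k,\bs^k,\bx^k$ are bounded, and so are the vectors $\by$, by \eqref{cj}. Hence the inputs $b,\xi_j,r_k$ of the local loop are bounded. Lemma \ref{loop}(a) and (c), with $\nu=1$, complete the proof.
\end{proof}

Steps 1 and 2 also hold for $\lambda=0$. Under the hypotheses of \cite{ZFDL}, the choice $\lambda=\tau=0$ therefore gives $\|M^\top\bx^k\|\le2\rho/(k+1)$ for all $k$.

If $C_j$ is only H\"older continuous, the small tolerances of Algorithm \ref{any} can make the local loops long. Our second main result shows that Algorithm \ref{fixed} avoids this cost.

\begin{theorem}\label{budget}
Under Assumptions \ref{A1} and \ref{A2}, Algorithm \ref{fixed} has the following properties.
\begin{itemize}
\item[\rm(i)] $\|M^\top\bx^{N-1}\|\le2\rho/N+\varepsilon$ and $\res_{N-1}\le\kappa(\rho/N+\varepsilon)$.
\item[\rm(ii)] If $j\in\JJ$ and $C_j$ is $(\nu,\beta)$-H\"older, the total number of calls to $C_j$ and to the resolvents of its host is at most
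\[
\kappa_\nu\Bigl(N+\bigl(\beta N^\nu\varepsilon^{\nu-1}\bigr)^{2/(1+\nu)}\Bigr).
\]
\item[\rm(iii)] Let $\varepsilon>0$, $\bar\rho\ge\max\{\rho,\varepsilon\}$ and $N=\lceil\bar\rho/\varepsilon\rceil$. Then $\res_{N-1}\le\kappa\varepsilon$. Every operator that takes no part in a local loop is called at most $4\bar\rho/\varepsilon$ times, and the number in {\rm(ii)} is at most
\begin{equation}\label{count}
\kappa_\nu\Bigl(\frac{\bar\rho}\varepsilon+\Bigl(\frac{\beta\bar\rho^{\,\nu}}\varepsilon\Bigr)^{2/(1+\nu)}\Bigr).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{mono}, the pairs $(\bze^k,\bu^k)$ form a monotone graph. By \eqref{sep}, $E_k(\bze^k,\bu^k,1)\le r_k^2$. Apply Lemma \ref{dual} to the $N-1$ updates and to the pair $(\bze,\bu)=(\bze^{N-1},\bu^{N-1})$. Since $\Phi_{N-1}=1$, we obtain from \eqref{theta1}
\[
\|\bu\|^2-\frac2N\ip\bu{\bz^0-\bze}\le\sum_{k=0}^{N-1}\frac{r_k^2}{\Phi_k^2}=2\varepsilon^2\sum_{k=0}^{N-1}\frac{\theta(\Phi_k/N)}{\Phi_k}\le\varepsilon^2 .
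\]
By \eqref{mono}, $\ip\bu{\bz^0-\bze}\le\ip\bu{\bz^0-\bar\bz}\le\rho\|\bu\|$. Hence $\|\bu\|\le2\rho/N+\varepsilon$, and \eqref{near} bounds $\res_{N-1}$.

(ii) By \eqref{theta2}, $r_k^{2(1-\nu)}\ge c_\nu\varepsilon^{2(1-\nu)}N^{-\nu}\Phi_k$. By Lemma \ref{loop}(c), the total number of passes is at most
\[
\kappa_\nu\Bigl(N+\bigl(\beta^2\varepsilon^{2(\nu-1)}N^\nu\bigr)^{1/(1+\nu)}\sum_{t=1}^Nt^{-1/(1+\nu)}\Bigr).
\]
The last sum is at most $\frac{1+\nu}\nu N^{\nu/(1+\nu)}$.

(iii) Insert $\bar\rho/\varepsilon\le N\le2\bar\rho/\varepsilon$ into (i) and (ii). Outside the local loops, a sweep calls each operator at most twice.
\end{proof}

\begin{rem}
\begin{itemize}
\item[(1)] Algorithm \ref{fixed} uses neither $\nu$ nor $\beta$. If no bound on $\rho$ is known, one can run it with $N=1,2,4,\dots$ and $\varepsilon=1/N$ until the computed residual is small enough. The exponents stay the same.
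\item[(2)] Put all forward operators into $\JJ$, with zero hosts as in Remark \ref{hosts}. The matrices then involve no constant of any operator, and $\rho$ is bounded in terms of $\bz^0$, a solution and the operator values at that solution. The resolvents of the original $A_i$ are called $O(\bar\rho/\varepsilon)$ times, and the count \eqref{count} for one $C_j$ does not depend on the regularity of the others.
\item[(3)] For $0\in A(x)+C(x)$, take $n=3$, $A_1=A_3=0$, and let $A_2=A$ host $C$. Then $\dist(0,(A+C)(x_2))\le\res$. After $k$ operator calls this distance is $O(k^{-(1+\nu)/2})$. It is the measure used in \cite{Zhang}, and $(1+\nu)/2>(3\nu-1)/2$ for $\nu<1$. Our bound concerns the output of a run, whereas that of \cite{Zhang} concerns every iterate. The exponent $(1+\nu)/2$ is classical for the weaker gap criterion \cite{Nem}.
\end{itemize}
\end{rem}

\section{Lower bounds}\label{S5}

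A \emph{deterministic method} for a map on $\HH$ chooses points $x^1,x^2,\dots$, each as a function of the values of the map at the earlier points. Its output counts as one more point.

The proof below uses a resisting oracle \cite{NY}. Part (b) is the bound of Park and Ryu \cite{PR}, which also gives the order in (a) for $\nu=1$. For $\nu<1$ we need a hard operator that is bounded as well as cocoercive, and we have not found this case in the literature.

\begin{theorem}\label{lower}
Let $\HH$ be infinite-dimensional, $N\ge1$, $\nu\in(0,1]$ and $\beta,\rho,d>0$. Fix a deterministic method.
\begin{itemize}
\item[\rm(a)] There is a monotone $(\nu,\beta)$-H\"older operator $C$ with a zero of norm $\rho$ such that the method, applied to $C$, satisfies
\[
\|C(x^t)\|\ge\tfrac12\beta\rho^\nu N^{-(1+\nu)/2},\qquad t=1,\dots,N .
\]
\item[\rm(b)] There is a maximally monotone $A$ with a zero of norm $\rho$ such that the method, applied to $J_{dA}$, satisfies $\|x^t-J_{dA}(x^t)\|\ge\rho/N$ for $t=1,\dots,N$.
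\end{itemize}
\end{theorem}

\begin{proof}
Let $\Pi=\{\pi\in\RR^N:\pi\ge0,\ e^\top\pi\le1\}$, with normal cone $\mathcal N_\Pi$. Define $X\in\RR^{N\times N}$ by $X_{jh}=1$ for $h\le j$ and $X_{jh}=-1$ for $h>j$. Then $X$ is the identity plus a skew matrix. By Fact \ref{fact}, for each $y\in\RR^N$ there is a unique $\pi=\pi(y)$ with
\begin{equation}\label{VI}
0\in y-e+X\pi+\mathcal N_\Pi(\pi).
\end{equation}
Monotonicity of $\mathcal N_\Pi$ gives $\|\pi(y)-\pi(y')\|^2\le-\ip{\pi(y)-\pi(y')}{y-y'}$. Moreover $\|\pi(y)\|\le1$ and $\pi(e)=0$.

Let $t\le N$ and suppose that $y_j=0$ for all $j\ge t$. We claim that
\begin{equation}\label{chain}
\pi_j(y)=0\ \text{ for }j>t,\qquad\|\pi(y)\|\ge N^{-1/2}.
\end{equation}
Put $g=y-e+X\pi$. By \eqref{VI} there is a multiplier $\mu\ge0$ such that $g_j\ge-\mu$ for all $j$, with equality if $\pi_j>0$, and such that $\mu=0$ if $e^\top\pi<1$. If $\pi_j>0$ for some $j>t$, then $g_j=g_t+2\sum_{t<h\le j}\pi_h>-\mu$, a contradiction. Consequently $g_t=e^\top\pi-1$. If $e^\top\pi<1$, then $g_t<0=-\mu$, again a contradiction. So $e^\top\pi=1$, and \eqref{chain} follows.

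For orthonormal $f_1,\dots,f_N\in\HH$, define
\[
F(x)=-\sum_{j=1}^N\pi_j\bigl(\ip x{f_1},\dots,\ip x{f_N}\bigr)f_j .
\]
Then $F$ is $1$-cocoercive, $F(f_1+\dots+f_N)=0$, and
\[
\|F(x)-F(x')\|\le\min\{\|x-x'\|,2\}\le2\|x-x'\|^\nu .
\]
Put $c=\rho/\sqrt N$. For (a), let $C(x)=\frac12\beta c^\nu F(x/c)$. For (b), define $A$ by $J_{dA}(x)=x-cF(x/c)$, using Fact \ref{fact}. These operators have the required regularity, and $c(f_1+\dots+f_N)$ is a zero of norm $\rho$.

It remains to choose the $f_j$. Once the method has selected $x^t$, take a unit vector $f_t$ orthogonal to $x^1,\dots,x^t$ and $f_1,\dots,f_{t-1}$. In the end $x^t\perp f_j$ for all $j\ge t$. By \eqref{chain}, $F(x^t/c)$ is determined by $x^t$ and $f_1,\dots,f_t$, so this inductive choice is consistent. Finally $\|F(x^t/c)\|\ge N^{-1/2}$ by \eqref{chain}, which gives both bounds.
\end{proof}

To compare with Theorem \ref{budget}, take $C_j=C$, let all other operators in \eqref{ABC} be zero, and start from $\bz^0=0$. Then $\dist(0,Z)\le\kappa\rho$, and a residual at most $\varepsilon$ requires a point with $\|C(x)\|\le\varepsilon$. By (a), the second term of \eqref{count} is necessary up to a constant factor, for all deterministic methods. In the same way, (b) shows that order $\rho/\varepsilon$ calls are necessary for a resolvent with a fixed stepsize.

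The constant $2$ in Theorem \ref{budget}(i) cannot be lowered for the framework as a whole. Take $n=2$, $m=l=0$, $M=(1,-1)^\top$, $K=MM^\top$ and $A_1=0$. Then $\bu=(\Id-J_{2A_2})(2\bz+\bs)$, and $2Z$ is the zero set of $A_2$. Part (b) gives an instance with $\|\bu^{N-1}\|\ge2\dist(0,Z)/N>0$.

\section*{Appendix: A realisation on a ring}

Let $n\ge3$, $m=n-1$ and $l=n-2$, and take the matrices of \cite[Appendix A.1]{ZFDL}. Thus $K$ is $1/d$ times the Laplacian of the $n$-cycle, and for some $\mu>0$ the nonzero entries of the other matrices are
\[
M_{jj}=-M_{j+1,j}=\mu,\qquad G_{jj}=H_{j+1,j}=1,\qquad R_{jj}=P_{j+1,j}=Q_{j+2,j}=1 .
\]
Put $L_0=L_{n-1}=0$. The matrix $MM^\top+W_B+W_C$ is the Laplacian of the path in which the edge $\{i,i+1\}$ has weight $\mu^2+\frac1{2\sigma_i}+L_{i-1}+L_i$. So Assumption \ref{A1} holds if each of these weights is at most $1/d$. The columns of $P$ are distinct coordinate vectors, so any set $\JJ$ is allowed, with hosts $i(j)=j+1$.

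With $\bh=d(M\bz+\frac12K_1\bv)$ and $c_0=0$, the shifted sweep reads
\begin{align*}
x_1&=J_{dA_1}(h_1),\\
x_i&=J_{dA_i}\bigl(h_i+x_{i-1}-dB_{i-1}(x_{i-1})-dy_{i-1}+dc_{i-2}\bigr),\qquad i=2,\dots,n-1,\\
x_n&=J_{dA_n}\bigl(h_n+x_1+x_{n-1}-dB_{n-1}(x_{n-1})+dc_{n-2}\bigr),
\end{align*}
where $\xi_j=x_j+v_{j+1}-v_j$ and $c_j=y_j-C_j(x_{j+1})$.

The pseudoinverse is not needed in an implementation. The sweep depends on $\bz$ only through $M\bz$, and it is unchanged if a common vector is added to all $v_i$. One may therefore store $M\bz$, $M\bze$ and $M\bp$, and form $\bv$ from the earlier $\bx^k$ with the coefficients that form $\bs$ from the earlier $\bu^k$. Both outer iterations then use only communication between neighbours, and each local loop runs on its host alone.

\end{document}
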